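\documentclass[11pt]{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{cite}
\usepackage{enumitem}

\newcommand*{\real}{\mathbb{R}}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{Minimum Equivalent Precedence Relation Systems:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A feasible system of precedence relations $x_u - x_v \le c_{uv}$ can be shortened, with its solution set unchanged, either by deleting inequalities or by writing down new ones of the same form. [Sou 2015] parameterized all optimal solutions of both problems. This paper derives both parameterizations, for arbitrary real weights and with zero-weight cycles allowed, from one necessary and sufficient condition for a system to be equivalent to the given one. Necessity is read off a shortest path. Sufficiency is an induction on the number of nodes lying between two given nodes. The condition constrains disjoint sets of edges separately, so the optimal solutions follow by counting. The proof is self-contained, and it needs neither linear programming duality nor a reduction to graphs without zero-weight cycles.
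\end{abstract}

\section{Introduction}

\subsection{Statement of problem}
Let $V = \{1,\ldots,n\}$, $E \subseteq V \times V$ and $c \in \real^E$. The \emph{precedence relation system} $G = (V,E,c)$ consists of the inequalities
\begin{equation} \label{eqn:system}
x_u - x_v \le c_{uv}, \quad (u,v) \in E,
\end{equation}
in the unknown $x \in \real^n$. Two systems $G$ and $H$ on $V$ are \emph{equivalent}, written $G \equiv H$, when their solution sets coincide. Sou \cite{Sou} studied the following problems.

{\bf The first problem} is to find a redundant edge set of maximum cardinality.
\begin{definition}[Redundant edge set] \label{def:redundant}
A set $R \subseteq E$ is redundant in $G$ if deleting the inequalities indexed by $R$ leaves a system equivalent to $G$.
\end{definition}

{\bf The second problem} is to find an equivalent reduction.
\begin{definition}[Equivalent reduction]
An equivalent reduction of $G$ is a system $(V,F,b) \equiv G$ for which $|F|$ is as small as possible. Here $F \subseteq V \times V$ and $b \in \real^F$ are unrestricted.
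\end{definition}

The standing assumption is the same as in \cite{Sou}.
\begin{assumption} \label{asm:standing}
The given system $G$ is feasible (i.e., it has a solution). Systems have no self-loops and no parallel edges.
\end{assumption}
The second part is harmless: in a feasible system a self-loop, or the weaker of two parallel inequalities, can always be deleted.

\subsection{Main contributions and previous works}
The main results of \cite{Sou} are its Theorems~3 and~4, which describe all solutions of the two problems. The contribution of this paper is a short proof of both. Under Assumption~\ref{asm:standing}:
\begin{enumerate}
\item We characterize all systems equivalent to $G$, whether minimum or not (Theorem~\ref{thm:criterion}).
\item We deduce Sou's decomposition and parameterization of the maximum redundant edge sets (Theorem~\ref{thm:decomposition}), together with the complexity results \cite[Theorems~1 and~2]{Sou} (Corollary~\ref{thm:complexity}).
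\item We deduce Sou's parameterization of the equivalent reductions (Theorem~\ref{thm:reduction}).
\end{enumerate}

When all weights vanish, the two problems become the minimum equivalent graph problem of Moyles and Thompson \cite{MT} and the transitive reduction problem of Aho, Garey and Ullman \cite{AGU}. For general weights, the closest work besides \cite{Sou} is the earlier shortest-path reduction of Larsen, Larsson, Pettersson and Yi \cite{LLPY}; see also Bagnara, Hill and Zaffanella \cite{BHZ}. It constructs one equivalent reduction by grouping the nodes along zero-weight cycles, pruning a graph on representatives of the groups, and adding a cycle in each group. The shape of the answer in Theorem~\ref{thm:reduction} thus goes back to \cite{AGU,LLPY}.

The ingredients of our proof are also known. Lemma~\ref{thm:distance} and the partition in Definition~\ref{def:classes} are standard facts about potentials; see \cite[Section~8.2]{Schrijver} and \cite[Section~2.1]{JL}. The idea that a pair of nodes needs an edge exactly when no third node lies between them comes from the realization of finite metrics by Hakimi and Yau \cite{HY}; realizations by digraphs with negative weights are studied in \cite{PH}. Without zero-weight cycles, the unique minimal equivalent subgraph has appeared in several settings, recently in \cite[Theorem~4.10]{AF} for acyclic graphs and in \cite{CS}, where zero-weight cycles are handled by contraction.

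The simplification lies in the structure of the argument. The proofs in \cite{LLPY,Sou} have three stages. They solve the case without zero-weight cycles, transfer paths between $G$ and a quotient graph, and then compare the resulting system with an arbitrary competitor. We replace these stages by Theorem~\ref{thm:criterion}, which is proved directly in $G$. Its induction parameter is the size of a shortest-path interval, and this decreases even in the presence of negative weights and zero-weight cycles. The theorem yields correctness, minimality and the list of all minimizers together, for both problems. The quotient graph appears only afterwards, to express the answers in the notation of \cite{Sou}.

\subsection{Application motivations}
The inequalities (\ref{eqn:system}) express time lags in scheduling, where a shorter description can lower the cost of a later optimization \cite{Sou}. They also describe sets of states in real-time verification and in program analysis, where reduced descriptions save memory \cite{LLPY} and are used to define widening operators \cite{BHZ}.

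\subsection{Organization}
Section~\ref{sec:graph} contains the core of the proof. Sections~\ref{sec:redundant} and~\ref{sec:reduction} apply it to the first and the second problem, and Section~\ref{sec:conclusion} gives a summary.

\section{Graph interpretation of equivalence} \label{sec:graph}
Section~\ref{subsec:graph} relates distances to solutions and introduces intervals. Section~\ref{subsec:criterion} uses them to describe the systems equivalent to $G$.

\subsection{Precedence graph and supplementary results} \label{subsec:graph}
We regard a system as a directed graph in which the edge $(u,v)$ has weight $c_{uv}$. Walks may repeat nodes, whereas paths may not. In a graph without negative cycles, deleting cycles from a walk does not increase its weight. Hence the \emph{distance} $d_{uv}$, the least weight of a walk from $u$ to $v$, is attained by a path; we put $d_{uv} = \infty$ if there is no such walk. We have $d_{uu} = 0$ and $d_{uv} \le d_{uw} + d_{wv}$.

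\begin{lemma} \label{thm:distance}
A system is feasible if and only if it has no negative cycle. In that case, for all nodes $u$ and $v$,
\begin{displaymath}
d_{uv} = \sup \{ x_u - x_v \mid x \text{ solves the system} \}.
\end{displaymath}
\end{lemma}
\begin{proof}
If $x$ is a solution, then summing the inequalities along a walk from $u$ to $v$ shows that its weight is at least $x_u - x_v$. So no cycle is negative, and $x_u - x_v \le d_{uv}$. Conversely, suppose that no cycle is negative. For $\lambda \in \real$ define the real numbers
\begin{displaymath}
x_w = \min \Big\{ d_{wv}, \; \lambda + \min_{y \in V} d_{wy} \Big\}, \quad w \in V.
\end{displaymath}
For an edge $(p,q)$ we have $d_{py} \le c_{pq} + d_{qy}$ for every $y$, and hence $x_p \le c_{pq} + x_q$. Thus $x$ is a solution, and $x_u - x_v \to d_{uv}$ as $\lambda \to \infty$.
\end{proof}

\begin{remark}
By Lemma~\ref{thm:distance}, a set $R$ is redundant exactly when each $(u,v) \in R$ has a path from $u$ to $v$ in $E \setminus R$ of weight at most $c_{uv}$. So Definition~\ref{def:redundant} agrees with both the algebraic and the graph definition of redundancy in \cite{Sou}.
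\end{remark}

From now on $d$ denotes the distance in $G$.

\begin{definition}[Classes] \label{def:classes}
Write $u \sim v$ if $d_{uv} + d_{vu} = 0$, that is, if $u = v$ or some zero-weight closed walk visits both nodes. The classes of $\sim$ are denoted $V_1,\ldots,V_K$, and $v_k \in V_k$ is an arbitrary representative.
\end{definition}

By Lemma~\ref{thm:distance}, $u \sim v$ means that $x_u - x_v$ is constant over the solutions of $G$, the constant being $d_{uv}$. So $\sim$ is indeed an equivalence relation. If $u \sim s$ and $t \sim v$, then every solution satisfies $x_u - x_v = d_{us} + (x_s - x_t) + d_{tv}$, and taking suprema gives
\begin{equation} \label{eqn:shift}
d_{uv} = d_{us} + d_{st} + d_{tv} \qquad (u \sim s, \; t \sim v).
\end{equation}

\begin{definition}[Interval and covering pair]
For $d_{uv} < \infty$, the interval
\begin{displaymath}
I(u,v) := \{ w \in V \mid d_{uw} + d_{wv} = d_{uv} \}
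\end{displaymath}
is the set of nodes on shortest walks from $u$ to $v$. A pair $(v_i,v_j)$ with $i \neq j$ and $d_{v_i v_j} < \infty$ is a covering pair if $I(v_i,v_j) = V_i \cup V_j$. The set of covering pairs is denoted $C$.
\end{definition}

By (\ref{eqn:shift}), replacing $u$ or $v$ by an equivalent node adds the same finite constant to both sides of $d_{uw} + d_{wv} = d_{uv}$. Therefore $I(u,v)$ depends only on the classes of $u$ and $v$, and it contains both classes. In particular, $I(u,v) = I(u,u) = V_k$ for $u,v \in V_k$.

\subsection{Characterization of equivalent systems} \label{subsec:criterion}
An edge $(u,v)$ of any system on $V$ is called \emph{tight} if its weight equals $d_{uv}$. A graph with one node counts as strongly connected.

\begin{theorem} \label{thm:criterion}
Let $G$ be feasible. A system $H = (V,F,b)$ is equivalent to $G$ if and only if the following conditions hold:
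\begin{enumerate}[label={\rm(\alph*)}]
\item $b_{uv} \ge d_{uv}$ for every $(u,v) \in F$.
\item For every $k$, the tight edges of $H$ with both ends in $V_k$ form a strongly connected graph on $V_k$.
\item For every $(v_i,v_j) \in C$, some tight edge of $H$ goes from $V_i$ to $V_j$.
\end{enumerate}
\end{theorem}
\begin{proof}
\emph{Necessity.} If $H \equiv G$, then by Lemma~\ref{thm:distance} the distance in $H$ is also $d$, which gives (a). A shortest path of $H$ from $u$ to $v$ consists of tight edges and stays in $I(u,v)$. If $u,v \in V_k$, it stays in $V_k$, which gives (b). If $(u,v) = (v_i,v_j) \in C$, it stays in $V_i \cup V_j$, so one of its edges goes from $V_i$ to $V_j$. This gives (c).

\emph{Sufficiency.} By (a), every solution of $G$ solves $H$. Let $x$ solve $H$, and put $\sigma_{uv} := d_{uv} - x_u + x_v$ whenever $d_{uv} < \infty$. As $d_{uv} \le c_{uv}$ on $E$, it is enough to prove $\sigma_{uv} \ge 0$. This holds for the tight edges of $H$, and
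\begin{equation} \label{eqn:additive}
\sigma_{uv} = \sigma_{uw} + \sigma_{wv} \quad \text{for } w \in I(u,v).
\end{equation}
Let $u \in V_i$ and $v \in V_j$. We use induction on $|I(u,v)|$.
\begin{itemize}
\item If $i = j$, then (b) gives a path of tight edges from $u$ to $v$ inside $V_i$. By (\ref{eqn:additive}), $\sigma_{uv}$ is the sum of $\sigma$ over these edges, so $\sigma_{uv} \ge 0$.
\item If $(v_i,v_j) \in C$, let $(s,t)$ be the edge given by (c). By (\ref{eqn:shift}) and the first case, $\sigma_{uv} = \sigma_{us} + \sigma_{st} + \sigma_{tv} \ge 0$.
\item Otherwise there is a node $w \in I(u,v)$ outside $V_i \cup V_j$. Any shortest walks from $u$ to $w$ and from $w$ to $v$ concatenate to a shortest walk, so $I(u,w)$ and $I(w,v)$ are subsets of $I(u,v)$. The former misses $v$ and the latter misses $u$, because $w \not\sim v$ and $w \not\sim u$ give
\begin{align*}
d_{uv} + d_{vw} &= d_{uw} + (d_{wv} + d_{vw}) > d_{uw}, \\
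d_{wu} + d_{uv} &= (d_{wu} + d_{uw}) + d_{wv} > d_{wv}.
\end{align*}
By induction both terms on the right of (\ref{eqn:additive}) are nonnegative. \qedhere
\end{itemize}
\end{proof}

\section{Maximum redundant edge set problem} \label{sec:redundant}
This section specializes Theorem~\ref{thm:criterion} to subsystems of $G$. Following \cite{Sou}, let $E_k^c$ and $E_k^r$ be the sets of tight and non-tight edges of $G$ inside $V_k$, and let $E_{ij} := E \cap (V_i \times V_j)$ for $i \neq j$. Every subsystem satisfies (a). Hence $R \subseteq E$ is redundant if and only if
\begin{equation} \label{eqn:redundant}
\begin{array}{l}
\text{$(V_k, E_k^c \setminus R)$ is strongly connected for every $k$, and} \vspace{1mm} \\
\text{$E_{ij} \setminus R$ contains a tight edge for every $(v_i,v_j) \in C$.}
\end{array}
\end{equation}
In particular, (\ref{eqn:redundant}) holds for $R = \emptyset$.

\subsection{Complexity of the problem} \label{subsec:complexity}
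The Floyd--Warshall algorithm computes $d$ with $O(n^3)$ operations, counting additions and comparisons at unit cost. The classes and the tight edges then take $O(n^2)$ operations, and each of the at most $K^2$ intervals $I(v_i,v_j)$ takes $O(n)$. So all the data in Theorem~\ref{thm:criterion} can be found with $O(n^3)$ operations.

\begin{corollary}[{\cite[Theorems~1 and~2]{Sou}}] \label{thm:complexity}
If every cycle of $G$ has positive weight, then the maximum redundant edge set is unique, consists of all edges $e$ such that $\{e\}$ is redundant, and can be found with $O(n^3)$ operations. For general feasible $G$ the problem is NP-hard, even if all weights are zero.
\end{corollary}
\begin{proof}
If all cycles are positive, then the classes are singletons and (\ref{eqn:redundant}) says $R \subseteq E \setminus C$. This proves the first assertion. Next, give weight zero to all edges of a strongly connected digraph with $n \ge 2$ nodes. There is one class and all edges are tight. By (\ref{eqn:redundant}), a redundant set of size $|E| - n$ exists if and only if there is a strongly connected spanning subgraph with $n$ edges, that is, a directed Hamiltonian cycle. Deciding whether a digraph has such a cycle is NP-complete \cite{Karp}, and a digraph that is not strongly connected has none.
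\end{proof}

\subsection{Decomposition of the problem}
Condition (\ref{eqn:redundant}) already splits the problem into independent parts. The statement in \cite{Sou} uses the following graph in place of $C$.

\begin{definition}[Condensation \cite{Sou}]
The condensation $\tilde{G}$ has nodes $v_1,\ldots,v_K$, edge set $\tilde{E} := \{(v_i,v_j) \mid i \neq j, \; E_{ij} \neq \emptyset\}$, and weights
\begin{displaymath}
\tilde{c}_{v_i v_j} := \min_{(s,t) \in E_{ij}} \big( d_{v_i s} + c_{st} + d_{t v_j} \big).
\end{displaymath}
The set of edges $(s,t)$ attaining this minimum is denoted $E_{ij}^c$.
\end{definition}

The next lemma translates between the two descriptions.

\begin{lemma} \label{thm:condensation}
Let $G$ be feasible. Then $C \subseteq \tilde{E}$, and for $(v_i,v_j) \in C$ the set $E_{ij}^c$ consists of the tight edges in $E_{ij}$. The system $\tilde{G}$ is feasible, and its unique maximum redundant edge set is $\tilde{R}^\star = \tilde{E} \setminus C$.
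\end{lemma}
\begin{proof}
For $(s,t) \in E_{ij}$, equation (\ref{eqn:shift}) gives
\begin{equation} \label{eqn:excess}
d_{v_i s} + c_{st} + d_{t v_j} = d_{v_i v_j} + (c_{st} - d_{st}).
\end{equation}
Hence $\tilde{c}_{v_i v_j} \ge d_{v_i v_j}$. For a covering pair, $E_{ij}$ contains a tight edge by (\ref{eqn:redundant}), so equality holds and the minimizers are the tight edges.

For $S \subseteq \tilde{E}$, let $H_S$ be the system on $V$ formed by the edges of $S$ with weights $\tilde{c}$, and by tight edges $(u,v_k)$ and $(v_k,u)$ for all $k$ and all $u \in V_k \setminus \{v_k\}$. By Theorem~\ref{thm:criterion}, $H_S \equiv G$ if and only if $C \subseteq S$. In particular $H_{\tilde{E}} \equiv G$, so $\tilde{G}$ is feasible. The added edges merely define the other variables by $x_u = x_{v_k} + d_{u v_k}$. Therefore $\tilde{E} \setminus S$ is redundant in $\tilde{G}$ if and only if $H_S \equiv H_{\tilde{E}}$, that is, if and only if $C \subseteq S$.
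\end{proof}

\begin{theorem}[{\cite[Theorem~3]{Sou}}] \label{thm:decomposition}
Let $G$ be feasible, let $G_k$ be its subsystem with nodes $V_k$ and edges $E_k^c$, and let $\tilde{R}^\star$ be the maximum redundant edge set of $\tilde{G}$. The maximum redundant edge sets of $G$ are exactly the sets
\begin{displaymath}
\bigcup_{(v_i,v_j) \in \tilde{E}} R_{ij} \;\cup\; \bigcup_{k=1}^K \big( E_k^r \cup R_k \big),
\end{displaymath}
where $R_k$ is any maximum redundant edge set of $G_k$, and
\begin{displaymath}
R_{ij} = \begin{cases}
E_{ij}, & \text{if } (v_i,v_j) \in \tilde{R}^\star, \\
E_{ij} \setminus \{e_{ij}\} \text{ for an arbitrary } e_{ij} \in E_{ij}^c, & \text{otherwise}.
\end{cases}
\end{displaymath}
Moreover, a subset of $E_k^c$ is redundant in $G_k$ if and only if its deletion leaves $G_k$ strongly connected.
\end{theorem}
\begin{proof}
The graph $G_k$ is strongly connected by (\ref{eqn:redundant}), and each of its walks from $u$ to $v$ has weight $d_{uv}$ by (\ref{eqn:shift}). As a system in its own right it therefore has one class and only tight edges. The last assertion is (\ref{eqn:redundant}) applied to $G_k$.

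The requirements in (\ref{eqn:redundant}) concern pairwise disjoint sets of edges. So $R$ is a maximum redundant edge set exactly when $E \setminus R$ consists of a smallest strongly connected spanning subgraph of each $G_k$, one tight edge of $E_{ij}$ for each covering pair, and nothing else. By Lemma~\ref{thm:condensation}, this is the stated description.
\end{proof}

Thus, after $O(n^3)$ operations, all that remains is an unweighted minimum equivalent graph problem in each $G_k$.

\section{Equivalent reduction of precedence relation systems} \label{sec:reduction}
In the second problem a tight edge may be placed between any two nodes of a class, so condition (b) can be met by a single cycle.

\begin{theorem}[{\cite[Theorem~4]{Sou}}] \label{thm:reduction}
Let $G$ be feasible. The equivalent reductions of $G$ are exactly the systems whose edges are
\begin{enumerate}
\item for each class with $|V_k| \ge 2$, those of an arbitrary directed cycle with node set $V_k$, and
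\item for each $(v_i,v_j) \in C = \tilde{E} \setminus \tilde{R}^\star$, one arbitrary pair in $V_i \times V_j$,
\end{enumerate}
and in which every edge $(u,v)$ has weight $d_{uv}$. The cycles in item~1 have weight zero. The weight of an edge $(u,v)$ in item~2 equals $d_{us} + c_{st} + d_{tv}$ for every $(s,t) \in E_{ij}^c$. Any of these systems can be computed with $O(n^3)$ operations.
\end{theorem}
\begin{proof}
The listed systems are equivalent to $G$ by Theorem~\ref{thm:criterion}, and each has
\begin{displaymath}
N := |C| + \sum_{k : \, |V_k| \ge 2} |V_k|
\end{displaymath}
edges. Now let $H \equiv G$. By (b), each node in a class of size at least two is the tail of a tight edge of $H$ inside that class. By (c), $H$ has a further tight edge for each covering pair. These are $N$ distinct edges, so $N$ is the minimum. If $H$ attains it, then $H$ has no other edges. Each class of size at least two then carries a strongly connected graph with all out-degrees equal to one, which is a cycle. So $H$ is one of the listed systems.

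Both statements about weights follow from (\ref{eqn:shift}), since $c_{st} = d_{st}$ for $(s,t) \in E_{ij}^c$ by Lemma~\ref{thm:condensation}. The operation count is that of Section~\ref{subsec:complexity}.
\end{proof}

\begin{remark}
Neither parameterization depends on the representatives. Whether $(v_i,v_j)$ is a covering pair depends only on $V_i$ and $V_j$, and by (\ref{eqn:excess}) the set $E_{ij}^c$ consists of the edges of $E_{ij}$ that minimize $c_{st} - d_{st}$.
\end{remark}

\begin{remark}
As an example, take $n = 4$ and the seven edges with weights
\begin{displaymath}
c_{12} = 1, \;\; c_{21} = -1, \;\; c_{13} = 2, \;\; c_{23} = 1, \;\; c_{34} = 0, \;\; c_{14} = 2, \;\; c_{41} = 1.
\end{displaymath}
All edges are tight, and the classes are $\{1,2\}$, $\{3\}$ and $\{4\}$. With representatives $1,3,4$ we get $C = \{(1,3),(3,4),(4,1)\}$; the pair $(1,4)$ is excluded because $3 \in I(1,4)$. The maximum redundant edge sets are $\{(1,4),(1,3)\}$ and $\{(1,4),(2,3)\}$. There are four equivalent reductions, each with five edges, since the edge leaving $\{1,2\}$ and the edge entering it may each use either node of that class.
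\end{remark}

\section{Conclusions} \label{sec:conclusion}
A set of valid precedence relations describes the solutions of a feasible system exactly when its tight edges connect each class strongly and join each covering pair of classes. If the edges must be taken from the given system, the cheapest way to connect a class is a minimum equivalent graph. If they may be chosen freely, it is a cycle. This one condition therefore yields both of Sou's parameterizations, and it explains why the first problem is NP-hard while the second needs only $O(n^3)$ operations.

\begin{thebibliography}{99}

\bibitem{Sou}
K.~C. Sou, ``Minimum equivalent precedence relation systems,'' arXiv:1503.04753, 2015.

\bibitem{MT}
D.~M. Moyles and G.~L. Thompson, ``An algorithm for finding a minimum equivalent graph of a digraph,'' \emph{J. ACM}, vol.~16, pp.~455--460, 1969.

\bibitem{AGU}
A.~V. Aho, M.~R. Garey, and J.~D. Ullman, ``The transitive reduction of a directed graph,'' \emph{SIAM J. Comput.}, vol.~1, pp.~131--137, 1972.

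\bibitem{LLPY}
K.~G. Larsen, F.~Larsson, P.~Pettersson, and W.~Yi, ``Efficient verification of real-time systems: Compact data structure and state-space reduction,'' in \emph{Proc. 18th IEEE Real-Time Systems Symposium}, 1997, pp.~14--24.

\bibitem{BHZ}
R.~Bagnara, P.~M. Hill, and E.~Zaffanella, ``Weakly-relational shapes for numeric abstractions: Improved algorithms and proofs of correctness,'' \emph{Formal Methods in System Design}, vol.~35, pp.~279--323, 2009.

\bibitem{Schrijver}
A.~Schrijver, \emph{Combinatorial Optimization: Polyhedra and Efficiency}. Springer, 2003.

\bibitem{JL}
M.~Joswig and G.~Loho, ``Weighted digraphs and tropical cones,'' arXiv:1503.04707, 2015.

\bibitem{HY}
S.~L. Hakimi and S.~S. Yau, ``Distance matrix of a graph and its realizability,'' \emph{Quart. Appl. Math.}, vol.~22, pp.~305--317, 1965.

\bibitem{PH}
A.~N. Patrinos and S.~L. Hakimi, ``The distance matrix of a graph and its tree realization,'' \emph{Quart. Appl. Math.}, vol.~30, pp.~255--269, 1972.

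\bibitem{AF}
C.~Am\'endola and K.~Ferry, ``Tropical combinatorics of max-linear Bayesian networks,'' arXiv:2411.10394, 2024.

\bibitem{CS}
D.~Cantone and S.~Savino, ``Essential-edge-sensitive algorithms for all-pairs shortest paths in the path-comparison model,'' arXiv:2612.38045, 2026.

\bibitem{Karp}
R.~M. Karp, ``Reducibility among combinatorial problems,'' in \emph{Complexity of Computer Computations}. Plenum, 1972, pp.~85--103.

\end{thebibliography}

\end{document}
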